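\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thrm}{Theorem}[section]
\newtheorem{prop}[thrm]{Proposition}
\newtheorem{lemm}[thrm]{Lemma}
\newtheorem{corr}[thrm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thrm]{Definition}
\newtheorem{xmpl}[thrm]{Example}
\newtheorem{rmrk}[thrm]{Remark}

\newcommand{\aleq}{\approx_\alpha}
\newcommand{\fr}{\mathrel{\#}}
\newcommand{\atms}{\mathit{atms}}
\newcommand{\unkn}{\mathit{unkn}}
\newcommand{\id}{\mathit{id}}
\newcommand{\tf}[1]{\mathsf{#1}}
\newcommand{\axstep}{\stackrel{R}{=}}
\newcommand{\cstep}{\stackrel{R}{\to}_c}

\title{A direct proof that closed nominal rewriting is\\ sound and complete for closed axioms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fern\'andez and Gabbay showed that, for a theory presented by closed rules, their nominal algebra equality coincides with convertibility by closed rewriting. We give a direct proof which treats one use of an axiom at a time. It rests on a single lemma, which moves a position across an $\alpha$-equivalence. The proof also shows that one use of a closed axiom takes at most three closed rewrite steps, forwards or backwards and up to $\alpha$-equivalence, and that three can be necessary.
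\end{abstract}

\section{Introduction}

Equations about binders usually have side-conditions: $\lambda x.(t\,x)$ equals $t$, provided that $x$ is not free in $t$. Nominal terms~\cite{UPG04} make such conditions part of the syntax, so that the $\eta$-law becomes
\[
a\fr X\vdash \tf{lam}([a]\tf{app}(X,a))=X .
\]

There are two ways to use such a law. In \emph{nominal algebra}~\cite{GM09,FG10} we may permute its atoms, assume that some new atoms are fresh, and use those atoms to rename binders anywhere in the term at hand. In \emph{closed rewriting}~\cite{FGM04,FG07} we just take a copy of the rule with new atoms and match it against a subterm. The second is much easier to implement, since there is no permutation to search for. The main theorem of Fern\'andez and Gabbay~\cite[Theorem~5.19]{FG10} says that the two generate the same equality when all the rules are \emph{closed}.

Their proof goes through a third relation, ordinary nominal rewriting. The fresh atoms of a whole equational derivation are renamed apart and collected into one context $\Gamma$ (their Theorem~4.4). Ordinary steps in this larger context are turned into closed steps (Proposition~5.15), and $\Gamma$ is removed by a strengthening result for closed rewriting (Proposition~5.13). The converse also passes through ordinary rewriting (Propositions~5.17 and~4.2). Later work such as~\cite{FNS25} quotes the theorem; we know of no other proof.

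This paper makes two contributions.
\begin{itemize}
\item We prove the theorem (Theorem~\ref{thm.main}) by comparing single steps. Ordinary rewriting, the renaming of derivations, and strengthening for closed rewriting all disappear. Beyond the basic properties of nominal syntax, there is one induction (Lemma~\ref{lem.transport}). Definitions and hypotheses are those of~\cite{FG10}; in particular, either side of a rule may have unknowns that the other lacks.
\item We obtain a sharp bound. Up to $\alpha$-equivalence, one use of a closed axiom is a conversion of at most three closed steps (Proposition~\ref{prop.complete}), and two do not always suffice (Example~\ref{ex.three}).
\end{itemize}

Some ingredients are inherited, although we prove them here. The two calculations that exchange a permuted rule for a freshened one (Proposition~\ref{prop.sound} and the first step of Proposition~\ref{prop.complete}) are those of Propositions~5.17 and~5.15 in~\cite{FG10}; the latter goes back to~\cite[Theorem~70]{FG07}. The freshness hypothesis of Lemma~\ref{lem.transport} is a form of \emph{uniformity}~\cite{FG07}, and moving a uniform redex across an $\alpha$-equivalence is an idea used in the confluence proofs of~\cite{SKAT15,KAT17}. What we add is to record which atoms the move involves. The same lemma then does the work of~\cite[Lemma~5.11]{FG10}, and lets us erase the unknowns that occur on only one side of a rule.

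Section~\ref{sec.syntax} fixes the syntax and Section~\ref{sec.relations} defines the two relations. Section~\ref{sec.proof} contains the proof, followed by two examples. Section~\ref{sec.concl} concludes.

\section{Syntax and $\alpha$-equivalence}
\label{sec.syntax}

The material in this section is standard; see~\cite{UPG04,FG07}.

\subsection{Terms, permutations and substitutions}

\begin{defn}
Take disjoint countably infinite sets of \textbf{atoms} $a,b,\dots$, \textbf{unknowns} $X,Y,\dots$ and \textbf{term-formers} $\tf f,\tf g,\dots$, each term-former having an arity. The set of atoms is $\mathbb A$. A \textbf{permutation} is a bijection of $\mathbb A$ that moves finitely many atoms. The permutation $(a\ b)$ swaps $a$ and $b$. Except in examples we allow $a=b$, and then $(a\ b)=\id$. \textbf{Terms} are given by
\[
t\ ::=\ a\ \mid\ \pi\cdot X\ \mid\ [a]t\ \mid\ \tf f(t_1,\dots,t_n).
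\]
Syntactic identity is written $\equiv$, and $\id\cdot X$ is shortened to $X$. We write $\atms(-)$ and $\unkn(-)$ for the atoms and unknowns occurring in any piece of syntax, where the atoms occurring in $\pi$ are those it moves.
\end{defn}

\begin{defn}
A \textbf{substitution} $\theta$ is a finite map from unknowns to terms; outside its domain, $\theta(X)$ means $X$. Permutations and substitutions act on terms by commuting with term-formers and by
\[
\begin{array}{l@{\qquad}l@{\qquad}l}
\pi\cdot a\equiv\pi(a) & \pi\cdot(\pi'\cdot X)\equiv(\pi\circ\pi')\cdot X & \pi\cdot[a]t\equiv[\pi(a)](\pi\cdot t)\\[.5ex]
a\theta\equiv a & (\pi\cdot X)\theta\equiv\pi\cdot\theta(X) & ([a]t)\theta\equiv[a](t\theta).
\end{array}
\]
The substitution $\pi\cdot\theta$ has the same domain as $\theta$, and there sends $X$ to $\pi\cdot\theta(X)$.

A \textbf{position} $C$ is a term with one hole $\square$. Filling the hole with $u$, with no renaming of binders, gives $C[u]$. The \textbf{binders of $C$} are the atoms abstracted above the hole.
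\end{defn}

\subsection{Freshness and $\alpha$-equivalence}

\begin{defn}
\label{def.alpha}
A \textbf{freshness context} $\Delta$ is a finite set of assumptions $a\fr X$. The judgements $\Delta\vdash a\fr t$ and $\Delta\vdash s\aleq t$ are defined inductively by the following clauses, in which `$\Delta\vdash$' is left implicit:
\[
\begin{array}{l@{\quad}l}
a\fr b & \text{if } a\neq b\\
a\fr\pi\cdot X & \text{if } (\pi^{-1}(a)\fr X)\in\Delta\\
a\fr[b]t & \text{if } a=b \text{ or } a\fr t\\
a\fr\tf f(t_1,\dots,t_n) & \text{if } a\fr t_i \text{ for all } i\\[1ex]
a\aleq a & \text{always}\\
\pi\cdot X\aleq\pi'\cdot X & \text{if } (a\fr X)\in\Delta \text{ whenever } \pi(a)\neq\pi'(a)\\
{[a]s}\aleq[b]t & \text{if } b\fr[a]s \text{ and } (a\ b)\cdot s\aleq t\\
\tf f(s_1,\dots,s_n)\aleq\tf f(t_1,\dots,t_n) & \text{if } s_i\aleq t_i \text{ for all } i.
\end{array}
\]
For a context $\nabla$, we write $\Delta\vdash\nabla\theta$ when $\Delta\vdash a\fr\theta(X)$ for every $(a\fr X)\in\nabla$. For finite sets $N$ of atoms and $U$ of unknowns, $N\fr U$ is the context $\{a\fr X\mid a\in N,\ X\in U\}$.
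\end{defn}

The only results we import are the following basic properties, from~\cite[Section~2]{UPG04}. Here $\phi$ stands for $a\fr t$ or $s\aleq t$.
\begin{itemize}
\item[(F1)] In a fixed context, $\aleq$ is an equivalence relation and a congruence, and $\alpha$-equivalent terms have the same fresh atoms.
\item[(F2)] In a fixed context, $a\fr t$ if and only if $\pi(a)\fr\pi\cdot t$, and $s\aleq t$ if and only if $\pi\cdot s\aleq\pi\cdot t$.
\item[(F3)] If $\nabla\vdash\phi$ and $\Delta\vdash\nabla\theta$, then $\Delta\vdash\phi\theta$. In particular, contexts may be enlarged.
\end{itemize}
We use (F1) and (F2) freely. Three more observations can be read off the definitions.
\begin{itemize}
\item[(O1)] A derivation of $\Delta\vdash\phi$ uses an assumption $a\fr X$ only if both $a$ and $X$ occur in $\phi$, since no clause brings in a new atom or unknown. Also, $\alpha$-equivalent terms have the same unknowns.
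\item[(O2)] If $a\notin\atms(t)$, then $a\fr t\theta$ if and only if $a\fr\theta(X)$ for all $X\in\unkn(t)$.
\item[(O3)] Suppose $\pi$ fixes every atom of $\nabla$ and $t$, and $\theta$ is defined on their unknowns. Then $\pi\cdot(t\theta)\equiv t(\pi\cdot\theta)$, since disjoint permutations commute, and $\nabla\theta$ implies $\nabla(\pi\cdot\theta)$, by (F2).
\end{itemize}

\section{Nominal algebra and closed rewriting}
\label{sec.relations}

We now recall Definitions~3.4, 4.1 and 5.3--5.7 of~\cite{FG10}.

\begin{defn}
\label{def.closed}
A \textbf{rule} $R=(\nabla\vdash l\to r)$, like an \textbf{axiom} $\nabla\vdash l=r$, consists of a freshness context and two arbitrary terms. A set $\tf R$ of rules is a \textbf{presentation} of a set $\tf T$ of axioms when $\tf T$ consists exactly of the axioms $\nabla\vdash l=r$ and $\nabla\vdash r=l$ for $(\nabla\vdash l\to r)\in\tf R$.

A \textbf{freshened variant} $R'=(\nabla'\vdash l'\to r')$ of $R$ is obtained by injectively renaming each atom $a$ and unknown $X$ of $R$ to an $a'$ and $X'$ not in $R$. Thus $\pi\cdot X$ becomes $(\tau\circ\pi\circ\tau)\cdot X'$, where $\tau$ is the product of the swappings $(a\ a')$.

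The rule $R$ is \textbf{closed} when there is a substitution $\sigma$, with domain in $\unkn(R')$, such that
\begin{equation}
\label{eq.closed}
\nabla,\ \atms(R')\fr\unkn(R)\ \vdash\ \nabla'\sigma,\quad l\aleq l'\sigma,\quad r\aleq r'\sigma .
\end{equation}
This does not depend on the choice of $R'$, because Definition~\ref{def.alpha} is invariant under bijective renaming of atoms and unknowns.
\end{defn}

\begin{defn}
\label{def.steps}
Let $R=(\nabla\vdash l\to r)$.
\begin{itemize}
\item There is an \textbf{axiom step} $\Delta\vdash s\axstep t$ when, for some $C$, $\pi$, $\theta$, and some context $\Gamma$ none of whose atoms occur in $\Delta$, $s$ or $t$,
\begin{equation}
\label{eq.axiom}
\Delta,\Gamma\ \vdash\ \nabla\theta,\quad s\aleq C[\pi\cdot(l\theta)],\quad C[\pi\cdot(r\theta)]\aleq t .
\end{equation}
Steps for the axiom $\nabla\vdash l=r$ are defined in the same way.
\item There is a \textbf{closed step} $\Delta\vdash s\cstep t$ when $s\equiv C[u]$ and, for some $\theta$ and some freshened variant $R'$ sharing no atom or unknown with $\Delta$, $s$ or $t$,
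\begin{equation}
\label{eq.cstep}
\Delta,\ \atms(R')\fr\unkn(\Delta,s,t)\ \vdash\ \nabla'\theta,\quad u\aleq l'\theta,\quad C[r'\theta]\aleq t .
\end{equation}
\end{itemize}
For fixed $\Delta$, \textbf{equality} $\Delta\vdash_{\tf T}s=t$ is the least equivalence relation containing $\alpha$-equivalence in $\Delta$ and the axiom steps of $\tf T$. \textbf{Closed convertibility} $\Delta\vdash_{\tf R}s\leftrightarrow_c t$ is the least equivalence relation containing $\alpha$-equivalence in $\Delta$ and the closed steps of $\tf R$.
\end{defn}

\begin{rmrk}
We have made two conventions of~\cite{FG10} explicit. Reflexivity is up to $\alpha$-equivalence, for equality as well as for rewriting, and the `symmetric closure' of rewriting is the equivalence relation it generates. Without the first convention the theorem would fail for the empty theory, and without the second it would fail for two constants that rewrite to a third.
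\end{rmrk}

\section{Soundness and completeness of closed rewriting}
\label{sec.proof}

\subsection{Moving a position across an $\alpha$-equivalence}

In this subsection all judgements are made in one arbitrary freshness context.

\begin{defn}
Let $B\subseteq\mathbb A$. A \textbf{$B$-term} is a term whose atoms all lie in $B$. A term is \textbf{$B$-expressible} when it is $\alpha$-equivalent to a $B$-term. We write $v\leq_B u$ when every atom of $B$ that is fresh for $u$ is also fresh for $v$.
\end{defn}

\begin{lemm}[Transport]
\label{lem.transport}
Suppose $s\aleq C[u]$, where $s$ is a $B$-term and the binders of $C$ lie in $B$. Then there are a decomposition $s\equiv D[w]$ and a permutation $\rho$, moving only atoms of $B$, such that
\[
w\aleq\rho\cdot u
\qquad\text{and}\qquad
C[v]\aleq D[\rho\cdot v]\ \text{ for all } v\leq_B u .
\]
\end{lemm}

\begin{proof}
By induction on the depth of the hole. If $C\equiv\square$, take $D\equiv\square$ and $\rho=\id$.

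If $C\equiv\tf f(\dots,C_0,\dots)$, then $s\equiv\tf f(\dots,s_0,\dots)$, and corresponding arguments of $s$ and $C[u]$ are $\alpha$-equivalent. The inductive hypothesis for $s_0\aleq C_0[u]$ gives $D_0$, $w$ and $\rho$. Let $D$ be $s$ with $D_0$ in place of the argument $s_0$.

If $C\equiv[a]C_0$, then $s\equiv[b]s_0$ with $a,b\in B$, and
\[
b\fr C[u],\qquad s_0\aleq(a\ b)\cdot C_0[u]\equiv C_1[(a\ b)\cdot u],
\]
where $C_1$ is $C_0$ with $(a\ b)$ applied outside the hole. The binders of $C_1$ lie in $B$, so the inductive hypothesis gives $D_0$, $w$ and $\rho_0$. Put $D\equiv[b]D_0$ and $\rho=\rho_0\circ(a\ b)$, so that $w\aleq\rho\cdot u$. Let $v\leq_B u$. Then $(a\ b)\cdot v\leq_B(a\ b)\cdot u$, and so $(a\ b)\cdot C_0[v]\aleq D_0[\rho\cdot v]$. Also $b\fr C[v]$, since the derivation of $b\fr C[u]$ needs at most $b\fr u$ at the hole. These are the two premises for $C[v]\aleq D[\rho\cdot v]$.
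\end{proof}

\begin{corr}
\label{cor.expr}
Suppose $B$ is nonempty and $C[u]$ is $B$-expressible.
\begin{enumerate}
\item If the binders of $C$ lie in $B$, then $u$ is $B$-expressible.
\item For any atom $c$, the term $C[\,[c]c\,]$ is $B$-expressible.
\end{enumerate}
\end{corr}

\begin{proof}
Take a $B$-term $s\aleq C[u]$. For part~1, the lemma gives $u\aleq\rho^{-1}\cdot w$, which is a $B$-term. For part~2, apply the lemma with $\mathbb A$ in place of $B$. Every atom is fresh for $[c]c$, so $C[\,[c]c\,]\aleq D[\rho\cdot[c]c\,]\aleq D[\,[b]b\,]$ for any $b\in B$. The last term is a $B$-term because $D$ is part of $s$.
\end{proof}

\subsection{Comparing axiom steps with closed steps}

\begin{prop}[Soundness]
\label{prop.sound}
For any rule $R$, if $\Delta\vdash s\cstep t$ then $\Delta\vdash s\axstep t$.
\end{prop}

\begin{proof}
Suppose \eqref{eq.cstep} holds, and let $\tau$ be as in Definition~\ref{def.closed}. Put $\theta_0(X)\equiv\tau\cdot\theta(X')$ for $X\in\unkn(R)$. Then $\tau\cdot(l\theta_0)\equiv l'\theta$ and $\tau\cdot(r\theta_0)\equiv r'\theta$, since on both sides an atom $a$ of the rule becomes $a'$, and $\pi\cdot X$ becomes $(\tau\circ\pi\circ\tau)\cdot\theta(X')$. By (F2), $\nabla'\theta$ gives $\nabla\theta_0$. So \eqref{eq.axiom} holds for $C$, $\tau$, $\theta_0$ and $\Gamma=\atms(R')\fr\unkn(\Delta,s,t)$.
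\end{proof}

For the converse, the difficulty is that the position and substitution in \eqref{eq.axiom} may mention atoms of $\Gamma$, about which a closed step knows nothing. We use Lemma~\ref{lem.transport} to remove them.

\begin{prop}[Completeness]
\label{prop.complete}
If $R$ is closed and $\Delta\vdash s\axstep t$, then $s$ and $t$ are joined in $\Delta$ by $\alpha$-equivalences and three closed $R$-steps, of which the middle one is taken backwards.
\end{prop}

\begin{proof}
Let $\Gamma$, $C$, $\pi$ and $\theta_0$ satisfy \eqref{eq.axiom}.

\smallskip\noindent\emph{Step 1: freshen the rule.}
Let $U=\unkn(R,\Delta,\Gamma,s,t,C,\theta_0)$. Choose a freshened variant $R'$ that shares no atom or unknown with these data or with $\pi$, and put $N=\atms(R')$. Unless stated otherwise, judgements are now made in the context
\[
\Delta,\ \Gamma,\ N\fr U .
\]
Here $\nabla\theta_0$ holds, and by (O2) the atoms of $N$ are fresh for $\theta_0(X)$ for all $X\in\unkn(R)$. So (F3) lets us apply $\theta_0$ to \eqref{eq.closed}, giving $\nabla'\sigma\theta_0$, $l\theta_0\aleq l'\sigma\theta_0$ and $r\theta_0\aleq r'\sigma\theta_0$. Put $\theta(X)\equiv\pi\cdot(X\sigma\theta_0)$ for $X\in\unkn(R')$. Since $\pi$ fixes the atoms of $N$, (O3) gives
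\[
\nabla'\theta,\qquad s\aleq C[l'\theta],\qquad t\aleq C[r'\theta].
\]

\noindent\emph{Step 2: choose the intermediate terms.}
Let $A=\mathbb A\setminus(N\cup\atms(\Gamma))$. Then $s$ and $t$ are $A$-terms, and by (O1) an $\alpha$-equivalence between $A$-terms already holds in $\Delta$.

Fix $c\in A$. For $V\subseteq\unkn(R')$, let $\theta_V$ agree with $\theta$ on $V$ and send the other unknowns of $R'$ to $[c]c$. Every atom is fresh for $[c]c$, so $\nabla'\theta_V$ holds. By Corollary~\ref{cor.expr}(2), used once for each occurrence of an unknown outside $V$, there are $A$-terms
\[
s_V\aleq C[l'\theta_V]\qquad\text{and}\qquad t_V\aleq C[r'\theta_V].
\]
Their unknowns are among those of $s$ and $t$. Put $L=\unkn(l')$ and $M=\unkn(r')$. Since $l'\theta_V$ depends only on $V\cap L$, and $r'\theta_V$ only on $V\cap M$,
\[
\Delta\ \vdash\ s\aleq s_L,\quad t_L\aleq t_{L\cap M},\quad s_{L\cap M}\aleq s_M,\quad t_M\aleq t .
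\]
It is therefore enough to give a closed step from $s_V$ to $t_V$, up to $\alpha$-equivalence in $\Delta$, whenever $V\subseteq L$ or $V\subseteq M$.

\smallskip\noindent\emph{Step 3: remove $\Gamma$ from the position.}
Suppose $V\subseteq L$, and let $B=\mathbb A\setminus N$. By (O2), an atom of $B$ that is fresh for $l'\theta_V$ is fresh for every value of $\theta_V$, and hence for $r'\theta_V$. That is, $r'\theta_V\leq_B l'\theta_V$. Apply Lemma~\ref{lem.transport} to $s_V\aleq C[l'\theta_V]$. It gives a position $D$ with $\atms(D)\subseteq A$, and a permutation $\rho$ fixing the atoms of $N$. By (O3), $\eta=\rho\cdot\theta_V$ satisfies
\begin{equation}
\label{eq.moved}
\nabla'\eta,\qquad s_V\aleq D[l'\eta],\qquad t_V\aleq D[r'\eta].
\end{equation}
If instead $V\subseteq M$, the same argument applied to $t_V\aleq C[r'\theta_V]$ gives the same conclusion.

\smallskip\noindent\emph{Step 4: remove $\Gamma$ from the substitution.}
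Every value $\eta(X)$ is $(A\cup N)$-expressible. Indeed, if $\pi'\cdot X$ occurs in $l'$ or $r'$, then Corollary~\ref{cor.expr}(1) applies to the corresponding subterm $\pi'\cdot\eta(X)$ of $D[l'\eta]$ or $D[r'\eta]$, and $\pi'$ moves only atoms of $N$. Otherwise $X\notin V$ and $\eta(X)\aleq[c]c$. So we may replace the values of $\eta$ by $\alpha$-equivalent $(A\cup N)$-terms, which preserves \eqref{eq.moved}. By Corollary~\ref{cor.expr}(1) again, there is an $A$-term $u\aleq l'\eta$. Thus $\Delta\vdash s_V\aleq D[u]$, and
\[
\nabla'\eta,\qquad u\aleq l'\eta,\qquad D[r'\eta]\aleq t_V .
\]
The displayed judgements mention no atom of $\Gamma$, and only unknowns of $D[u]$ and $t_V$. By (O1) they hold in $\Delta,\ N\fr\unkn(\Delta,D[u],t_V)$. Since $R'$ shares no atom or unknown with $\Delta$, $D[u]$ or $t_V$, this is a closed step $\Delta\vdash D[u]\cstep t_V$.
\end{proof}

\begin{thrm}[Soundness and completeness; {\cite[Theorem~5.19]{FG10}}]
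\label{thm.main}
Let $\tf R$ be a presentation of $\tf T$ in which every rule is closed. Then, for all $\Delta$, $s$ and $t$,
\[
\Delta\vdash_{\tf T}s=t\quad\text{if and only if}\quad\Delta\vdash_{\tf R}s\leftrightarrow_c t .
\]
\end{thrm}

\begin{proof}
Exchanging the sides of an axiom reverses its steps. So equality is the equivalence relation generated by $\alpha$-equivalence and the steps $\axstep$ for $R\in\tf R$. By Propositions~\ref{prop.sound} and~\ref{prop.complete}, each of the two equivalence relations contains the generators of the other.
\end{proof}

\subsection{Two examples}

If $\unkn(r)\subseteq\unkn(l)$, then $t_L\aleq t$ in Step~2, and one closed step is enough. In general the detour cannot be avoided.

\begin{xmpl}[Three steps can be necessary]
\label{ex.three}
Take the closed rule $\vdash\tf g(X)\to\tf h(Y)$, the context $\Delta=\{b\fr Z\}$, and
\[
s\equiv[a]\tf f(\tf g(b),Z),\qquad t\equiv[b]\tf f(\tf h(a),(a\ b)\cdot Z).
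\]
There is an axiom step from $s$ to $t$, with $\Gamma=\{d\fr Z\}$, $C\equiv[d]\tf f(\square,(a\ d)\cdot Z)$, $\pi=\id$, $\theta(X)\equiv b$ and $\theta(Y)\equiv a$.

As $s$ has no $\tf h$ and $t$ has no $\tf g$, the first step of any closed conversion from $s$ to $t$ rewrites the only $\tf g$ in $s$, and the last creates the only $\tf h$ in $t$. These cannot be the same step. Every term $\alpha$-equivalent to $s$ in $\Delta$ begins with $[a]$, so a single step would make $a$ fresh for $t$, and this holds in no context. Both steps change the head of the first argument of $\tf f$ from $\tf g$ to $\tf h$, so a third step must come between them.
\end{xmpl}

\begin{xmpl}[The scope of $\Gamma$]
\label{ex.scope}
Take the closed rules
\[
a\fr X\vdash\tf p(X)\to\tf g([a]X)\qquad\text{and}\qquad a\fr X\vdash\tf g([a]X)\to\tf h(X).
\]
In the context $b\fr Y$ there are closed steps from $\tf p(Y)$ to $\tf g([b]Y)$ to $\tf h(Y)$. In the empty context, $\tf p(Y)$ is convertible only to itself. No step can end at it. A step from it would end at some $\tf g([e]u)$, with $e$ different from the freshened atom $a'$, and this would require $e\fr Y$.

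So an assumption about an atom absent from both ends cannot always be removed from a conversion. To apply the one-step strengthening result~\cite[Proposition~5.13]{FG10} along a conversion, one must know that the intermediate terms avoid the atoms of $\Gamma$ too. Step~2 above constructs such terms.

The example also shows that it matters that $\Gamma$ is local to each axiom step, as it is in~\cite[Definition~3.4]{FG10}. If $\Gamma$ may be discharged after a whole derivation, as with the rule $(\mathbf{fr})$ of~\cite{GM09}, then $\vdash\tf p(Y)=\tf h(Y)$ becomes derivable. For that coarser equality the same $\Gamma$ must be allowed on the rewriting side, and the resulting statement is Theorem~\ref{thm.main} in the context $\Delta,\Gamma$.
\end{xmpl}

\section{Conclusions}
\label{sec.concl}

For closed rules, the agreement between equality and closed rewriting can be checked one step at a time. Closedness is used just once, to trade a permuted instance of a rule for an instance of a freshened variant. The rest is a property of $\alpha$-equivalence, Lemma~\ref{lem.transport}, which mentions neither rules nor derivations.

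The translation is also economical. Up to $\alpha$-equivalence, a derivation with $n$ uses of closed axioms becomes a conversion with at most $3n$ closed steps, and with at most $n$ when no rule has extra unknowns on its right-hand side.

\end{document}
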